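# Record Messages of Max-Product Matching Form an Auction, and the Min-Sum Auction Need Not Terminate

Claude

*Autonomous unpublished manuscript*

**Abstract—** Max-product belief propagation finds the Maximum Weight Matching (MWM) of a complete bipartite graph whenever it is unique. Bayati, Shah and Sharma (2006) observed that its messages resemble the bids of Bertsekas' auction algorithm. They modified both algorithms until they coincided, and conjectured that the resulting "min-sum auction", with its price test dropped, terminates whenever the MWM is unique.

This paper asks what the *largest messages received so far* compute. For unmodified max-product, we show that these records are the prices of an ascending auction. Their senders always form an optimal partial matching. It becomes complete exactly when the MWM is unique, and the records then solve the dual linear program. Next, we disprove the conjecture on an open set of $n\times n$ weights for every $n\ge9$. Remembering the records restores termination, but remembering a fixed number of rounds does not. Finally, we change the starting prices of the min-sum auction so that its prices are their own records. For independent weights in $[0,1]$ with densities at most $\phi$, it then needs $O(n^3\phi)$ rounds in expectation, whereas the expected convergence time of max-product can be infinite.

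## I. INTRODUCTION

An auction maintains rising prices and a growing partial matching, and it stops with a proof of optimality. The max-product algorithm appears to have none of these features. Its messages oscillate, and its estimates need not be matchings. We will see that all three features are present in the history of its messages. This section fixes notation, recalls the algorithms and earlier work, and describes the results.

### A. MATCHINGS AND PRICES

Let $K_{n,n}$, $n\ge2$, have *buyers* $\alpha_1,\dots,\alpha_n$, *objects* $\beta_1,\dots,\beta_n$ and real edge weights $w_{ij}$. An MWM is a perfect matching of largest weight. When it is unique, $\epsilon>0$ denotes its lead over the second best. Put $w^*=\max|w_{ij}|$ and $\Delta=\max w_{ij}-\min w_{ij}\le2w^*$.

Given prices $p\in\mathbb R^n$, let $v_i(p)=\max_l(w_{il}-p_l)$. An object attaining this maximum is *best* for $\alpha_i$. The dual of the MWM problem is to minimize $\sum_iv_i(p)+\sum_jp_j$. If a perfect matching gives every buyer a best object, then the matching and the prices are both optimal. Define

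$$B_{ij}(p)=w_{ij}-\max_{l\ne j}(w_{il}-p_l).$$

This function is nondecreasing in $p$, and adding a constant to all prices adds that constant to it. Moreover,

$$p_j\le B_{ij}(p)\iff \beta_j\text{ is best for }\alpha_i\text{ at }p, \tag{1}$$

with strict inequality exactly when $\beta_j$ is the only best object. In the auction algorithm [3], an unassigned buyer bids $B_{ij}(p)+\delta$ for a best object $\beta_j$, where $\delta$ is a fixed increment.

### B. MIN-SUM AND THE MIN-SUM AUCTION

By [1], max-product for this problem is equivalent to the following algorithm.

**Simplified Min-Sum (SMS).**

1. Set $\hat m^0_{\alpha_i\to\beta_j}=\hat m^0_{\beta_j\to\alpha_i}=w_{ij}$.
2. For $k\ge1$, set
$$\hat m^k_{\alpha_i\to\beta_j}=w_{ij}-\max_{l\ne j}\hat m^{k-1}_{\beta_l\to\alpha_i},\qquad \hat m^k_{\beta_j\to\alpha_i}=w_{ij}-\max_{h\ne i}\hat m^{k-1}_{\alpha_h\to\beta_j}.$$
3. The estimate of $\alpha_i$ in iteration $k$ is the sender of its largest incoming message.

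The same paper introduced a second algorithm, in two equivalent forms.

**Min-Sum Auction.**

1. Set $p^0=0$.
2. In round $t\ge1$, buyer $\alpha_i$ bids $b^t_{ij}=B_{ij}(p^{t-1})$ on every $\beta_j$. Set $p^t_j=\max_ib^t_{ij}$.
3. Award $\beta_j$ to a highest bidder, provided that $p_j^t\ge p_j^{t-1}$ (the *price test*).
4. Stop if the awards form a perfect matching.

Its $\delta$-version adds $\delta>0$ to every bid.

### C. PREVIOUS WORK

*Theorem 1 ([1], [2]):* If the MWM is unique, the SMS estimates converge to it in $O(nw^*/\epsilon)$ iterations.

Holldack [5] showed that this order is tight. Brunsch et al. [6] studied independent weights in $[0,1]$ with densities at most $\phi$. They bounded the probability of needing $k$ iterations by $O(n^3\phi/k)$, and showed that the expected number is infinite already for uniform weights on $K_{2,2}$.

The link with linear programming was developed in [7], [8], where the optimal dual solution is a tool of the analysis and is not an output. For the variant in which nodes may stay unmatched, agreement between odd and even iterations certifies optimality [8], [9].

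For the min-sum auction, [1] proves that the output at termination is optimal, or within $n\delta$ of optimal in the $\delta$-version. It leaves open whether prices rise and the number of unmatched nodes falls, as they do in an auction. On the basis of simulations, it conjectures that the algorithm without the price test terminates whenever the MWM is unique. We know of no earlier resolution of this conjecture.

Two ideas from elsewhere are relevant. First, bids based on underestimated prices preserve complementary slackness; this underlies the asynchronous auction of Bertsekas and Castañon [4]. Second, taking maxima along an orbit is a standard device for monotone homogeneous maps [12]. Up to signs, the price map of the min-sum auction is the map used in [10], [11] to study tropical linear independence.

### D. ORGANIZATION AND RESULTS

Section II shows that the records of the SMS messages form an auction. This gives unmodified max-product a partial solution at every iteration, a stopping rule and a dual certificate. The same result holds for the min-sum auction. Section III disproves the conjecture of [1], and shows that deciding termination without the price test is NP-hard. Section IV shows that, from other starting prices and with a unique MWM, the number of rounds has a bound that does not involve $\epsilon$. Section V concludes.

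## II. RECORDS OF THE MIN-SUM MESSAGES

We describe a rule that reads the bids without influencing them, and then analyze it for both algorithms at once.

**Record Rule** (starting prices $s\in\mathbb R^n$).

1. Set $r^0=s$. No object has a holder.
2. In round $t\ge1$, set $r^t_j=\max\{r^{t-1}_j,\max_ib^t_{ij}\}$.
3. If $r^t_j>r^{t-1}_j$, any one highest bidder of round $t$ becomes the holder of $\beta_j$. Otherwise nothing changes at $\beta_j$.
4. Stop when every object has a holder.

Let $S^t$ be the set of holder–object pairs after round $t$. Call the bids *admissible* if $b^t_{ij}=B_{ij}(q_i^{t-1})$ for vectors $q_i^t\in\mathbb R^n$ with $q_i^0=s$ and

$$\max_{h\ne i}b^t_{hj}\ \le\ q^t_{ij}\ \le\ r^t_j\qquad(t\ge1). \tag{2}$$

The min-sum auction is admissible with $s=0$ and $q^t_i=p^t$. For SMS, take $s=0$ and

$$b^t_{ij}=\hat m^{2t-1}_{\alpha_i\to\beta_j},\qquad q^t_{ij}=w_{ij}-\hat m^{2t}_{\beta_j\to\alpha_i}.$$

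The SMS equations say that $q_i^0=0$, that $b^t_{ij}=B_{ij}(q_i^{t-1})$, and that the first inequality of (2) is an equality. Hence SMS is admissible too.

*Theorem 2:* For admissible bids and any tie-breaking in step 3, the following hold for every $t\ge1$.

(a) If $b^t_{ij}>r^{t-1}_j$, then $\beta_j$ is the only best object of $\alpha_i$ at $r^{t-1}$, and $b^t_{ij}\le B_{ij}(r^{t-1})$.

(b) $S^t$ is a partial matching, and each holder has a best object at $r^t$. The set of held objects never shrinks.

(c) For the weights $w_{ij}-s_j$, the matching $S^t$ is the unique heaviest one covering exactly its set of buyers. If $S^t$ is perfect, it is the unique MWM and $r^t$ is dual optimal.

(d) Suppose the MWM is unique and every row of $(w_{ij}-s_j)$ has range at most $\Delta$, as is the case for $s=0$. Then $S^t$ is perfect once $t>n\Delta/\epsilon$.

Thus every change of a record is a move of the auction algorithm with $\delta=0$, with two relaxations: a buyer may bid less than the full amount, and a holder may raise the price of its own object.

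*Proof:* (a) By (2) and monotonicity, every bid satisfies

$$b^t_{ij}\le B_{ij}(r^{t-1}). \tag{3}$$

Now apply (1).

(b) Let $\alpha_i$ hold $\beta_j$ after round $t$, and let $t_j\le t$ be the last round in which $r_j$ rose. Then

$$r^t_j=b^{t_j}_{ij}\le B_{ij}(r^{t_j-1})\le B_{ij}(r^t),$$

so $\beta_j$ is best for $\alpha_i$ at $r^t$.

Suppose that $\alpha_i$ holds two objects $\beta_j,\beta_l$, with $t_l\le t_j$. By (a), $\beta_j$ is its only best object at $r^{t_j-1}$. But $\beta_l$ is also best at these prices. This follows from (a) if $t_l=t_j$, and from the previous paragraph if $t_l<t_j$. The contradiction shows that $S^t$ is a matching. Finally, $\beta_j$ is held exactly when $r^t_j>s_j$, and $r^t_j$ is nondecreasing.

(c) Let $\pi$ match the same set $I$ of buyers as $S^t$. Then

$$\sum_{i\in I}(w_{i\pi(i)}-s_{\pi(i)})\le\sum_{i\in I}v_i(r^t)+\sum_j(r^t_j-s_j),$$

and $S^t$ attains equality by (b). If $\pi$ also attains equality, it uses exactly the held objects and gives each buyer a best object.

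Suppose such a $\pi$ differs from $S^t$. Among the objects on which they differ, choose $\beta_j$ with $t_j$ largest. Let $\pi(i)=j$, and let $\alpha_i$ hold $\beta_l$. Then $l\ne j$ and $t_l\le t_j$, so (3) gives

$$r^t_l\le w_{il}-w_{ij}+r_j^{t_l-1}<w_{il}-w_{ij}+r^t_j.$$

Hence $\beta_j$ is not best for $\alpha_i$, a contradiction. The last assertion follows from (b), since subtracting $s$ changes the weights of all perfect matchings equally.

(d) Relabel so that the MWM is the identity. Give each arc $j\to l$, $l\ne j$, the cost $c_{jl}=w_{jj}-w_{jl}$. A simple directed cycle describes another perfect matching, so it costs at least $\epsilon$. Put $b^0_{ll}=s_l$. The first inequality of (2) gives

$$b^t_{jj}=\min_{l\ne j}(c_{jl}+q^{t-1}_{jl})\ge\min_{l\ne j}(c_{jl}+b^{t-1}_{ll}). \tag{4}$$

Therefore $b^t_{jj}\ge c(P)+s_l$ for some walk $P$ of $t$ arcs from $j$ to some $l$. If $l\neq j$, close $P$ with the arc $l\to j$. The closed walk splits into at least $t/n$ simple cycles, so

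$$b^t_{jj}-s_j\ge\frac{t\epsilon}{n}-\big[(w_{ll}-s_l)-(w_{lj}-s_j)\big]\ge\frac{t\epsilon}n-\Delta>0.$$

Every object is therefore held. ∎

*Corollary 1:* Run SMS unchanged and consider its odd iterations. Suppose every object has received a positive message. Match each object to an earliest sender of the largest message it has received. The result is the unique MWM, and these largest messages are optimal dual prices. This situation arises within $4nw^*/\epsilon+1$ iterations if the MWM is unique, and never arises otherwise.

The rule needs no knowledge of $\epsilon$, and it can stop long before the estimates converge. For $n=2$ with a unique MWM, (4) gives $b^2_{jj}\ge\epsilon$, so it stops by iteration 3. This includes the random instance of [6] on which the estimates have infinite expected convergence time.

## III. THE MIN-SUM AUCTION WITHOUT RECORDS

We now return to the rule of [1], which uses only the current bids. We first show that it is always correct when it stops, and then construct weights on which it never does.

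### A. CORRECTNESS

*Lemma 1:* In the min-sum auction with any $\delta\ge0$, suppose that highest bidders of some round form a perfect matching. Then it is an MWM, whether or not the price test holds.

*Proof:* The increment only adds $t\delta$ to all bids of round $t$, so take $\delta=0$. Since $\min\{B_{ij}(p),p_j\}=w_{ij}-v_i(p)$, a highest bidder on $\beta_j$ maximizes $w_{ij}-v_i(p)$ over $i$. Sum over $j$. The total $\sum_iv_i(p)$ is the same for all perfect matchings. ∎

So the loss $n\delta$ allowed in [1] never occurs.

### B. RINGS

In the following construction a price spike travels around a cycle. Additional buyers repeat the spike after it has passed, and in doing so outbid the correct buyers.

Fix $g\ge1$ and put $H=4g+1$. A *ring* has a length $L\ge2g+1$ and a set $F\subseteq\mathbb Z_L$. Its indices are $a_u,z_u$ for $u\in\mathbb Z_L$, and $y_u$ for $u\in F$. Each index names one buyer and one object. For a disjoint union of rings, define the *heavy* entries

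$$\bar w_{ii}=0,\qquad \bar w_{y_uz_u}=-2,\qquad \bar w_{ia_{u-1}}=-2,\quad \bar w_{iz_{u-1}}=-3\quad(i\in\{a_u,z_u\}).$$

All other entries, including those between rings, equal $-(H+4)$.

For $d\in\mathbb Z_L$, let $\xi(d)=H-2d$ if $d\in\{0,2,\dots,2g\}$, and let $\xi(d)=0$ otherwise. Define

$$x^t(a_u)=\begin{cases}H&t\equiv u\\0&\text{otherwise,}\end{cases}\qquad x^t(z_u)=\begin{cases}\xi(t-u)&u\in F\\x^t(a_u)&u\notin F,\end{cases}\qquad x^t(y_u)=\xi(t-u-1).$$

The weights of the instance are $w_{ij}=\bar w_{ij}-x^0(j)$. The identity is the unique MWM, since any other permutation loses at least 2 for each index it moves.

*Lemma 2:* On this instance the min-sum auction has prices $p^t_j=2t+x^t(j)-x^0(j)$. In round $t$, buyer $j$ is the highest bidder on object $j$, except that $y_u$ is the highest bidder on $z_u$ when $u\in F$ and $t-u\in\{2,4,\dots,2g\}$ modulo $L$. Every highest bid leads by at least 1.

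*Proof:* The price formula holds for $t=0$. Assume it for $t$, and write $x=x^t$. The normalized bid $b^{t+1}_{ij}-2(t+1)+x^0(j)$ equals

$$\bar w_{ij}-2+\min_{l\ne j}\big(x(l)-\bar w_{il}\big). \tag{5}$$

Every row has at least two heavy entries. These contribute at most $H+3$ to the minimum, while the others contribute at least $H+4$. So only heavy entries matter in the minimum. There are four kinds of bids.

- *Bids on the buyer's own object.* Since $x(z_{u-1})\ge x(a_{u-1})$, buyers $a_u$ and $z_u$ bid $x(a_{u-1})=x^{t+1}(a_u)$. Buyer $y_u$ bids $x(z_u)=x^{t+1}(y_u)$. All these bids are nonnegative.

- *Bids on entries that are not heavy.* Taking $l=i$ in (5) bounds these by $-6$.

- *Bids of $i\in\{a_u,z_u\}$ on $a_{u-1}$ and $z_{u-1}$.* These are $\min\{x(i)-4,x(z_{u-1})-1\}$ and $\min\{x(i)-5,x(a_{u-1})-3\}$. With $d=t-u$, both are at most $\min\{\xi(d)-4,\xi(d+1)-1\}$. If $\xi(d)\ge4$, then $d\in\{0,2,\dots,2g-2\}$ and $\xi(d+1)=0$. So both bids are at most $-1$.

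- *The bid of $y_u$ on $z_u$.* With $d=t+1-u$, it equals $\xi(d-2)-4$. If $d\in\{2,4,\dots,2g\}$, this is $\xi(d)\ge1$, while buyer $z_u$ bids 0. Otherwise it is at most $-3$, while buyer $z_u$ bids $\xi(d)$.

Thus the highest normalized bid on $j$ is $x^{t+1}(j)$, with the stated bidder and lead. ∎

*Example:* Take $g=1$, $L=3$ and $F=\mathbb Z_3$. Order the indices as $a_0,a_1,a_2,z_0,z_1,z_2,y_0,y_1,y_2$. Adding 14 to all weights, which changes no bid, gives

$$\begin{pmatrix}
9&5&12&0&4&11&4&5&0\\
7&14&5&6&4&5&4&5&0\\
0&12&14&0&10&5&4&5&0\\
0&5&12&9&4&11&4&5&0\\
7&5&5&6&13&5&4&5&0\\
0&12&5&0&10&14&4&5&0\\
0&5&5&7&4&5&13&5&0\\
0&5&5&0&11&5&4&14&0\\
0&5&5&0&4&12&4&5&9
\end{pmatrix}.$$

Here $p^1=(-3,7,2,-3,6,3,6,3,-3)$, $p^2=(-1,4,9,0,3,9,3,9,0)$ and $p^3=(6,\dots,6)$. Buyers $y_2,y_0,y_1$ take turns as the highest bidder on two objects, forever.

### C. NON-TERMINATION

The *$D$-round rule* awards each object to a buyer who made the highest bid on it during the last $D$ rounds. The case $D=1$ is the min-sum auction without the price test.

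*Theorem 3:* For every $D\ge1$ there is $\eta>0$ with the following property. For every $n\ge6\lceil D/2\rceil+3$ there is an $n\times n$ matrix $w$ such that, whenever $\max|w'_{ij}-w_{ij}|\le\eta$:

- the weights $w'$ have a unique MWM;
- in every round of the min-sum auction on $w'$, the $D$-round rule awards two objects to one buyer, however ties are broken.

In particular, the conjecture of [1] fails for every $n\ge9$. Restoring the price test or adding an increment $\delta$ does not help, since neither changes the highest bidders of a round.

*Proof:* Use one ring with $g=\lceil D/2\rceil$, $L=2g+1$ and $F=\mathbb Z_L$. To reach size $n$, add indices $i$ whose only heavy entries are $\bar w_{ii}=0$, $\bar w_{ia_{-1}}=-2$ and $\bar w_{iz_{-1}}=-3$, and set $x^t(i)=x^t(a_0)$. Their bids are computed exactly as those of $a_0$, so Lemma 2 remains valid.

Given $t$, choose $u$ with $t-u\equiv2g$. Omit the common term $-x^0(z_u)$ from all bids on $z_u$. In round $t$, buyer $y_u$ bids $2t+1$ on this object. None of the last $2g$ rounds is congruent to $u$, so every other buyer has bid at most $2t$ in those rounds. Hence $y_u$ is awarded $z_u$. It is also awarded object $y_u$, on which it leads in every round. This proves the claim for $w$.

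Now consider $w'$. In the run on $w$, each price has the form

$$p^{t+1}_j=w_{ij}-w_{il}+p^t_l,$$

where $i$ is the highest bidder and $l$ is the minimizer in (5). By the proof of Lemma 2, both choices are unique, with a margin of at least 1. Define $\tilde p^t$ from $\tilde p^0=0$ by the same recursion and the same choices, but with weights $w'$.

Follow the dependence of $j$ on $l$ backward in time. It reaches an index $a_u$ within $2g+2$ steps, unless it reaches round 0 first. After that it runs around the cycle $a_u\to a_{u-1}$. Let $\gamma$ be the average change in $w_{ij}-w_{il}$ along this cycle, so that $|\gamma|\le2\eta$. Removing complete turns gives

$$|\tilde p^t_j-p^t_j-t\gamma|\le4\eta(2g+2+L)\qquad\text{for all }t,j.$$

Thus price differences are perturbed by $O(g\eta)$, uniformly in $t$ and $n$. For small $\eta$, all the choices of $i$ and $l$ remain correct at $(w',\tilde p^t)$. By induction, $\tilde p^t$ is the true price sequence for $w'$.

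Differences between bids at most $D$ rounds apart are also perturbed by $O(g\eta)$, so $y_u$ still receives both objects. The identity remains the unique MWM for $\eta<1$. ∎

Even when the algorithm terminates, no bound like that of Theorem 1 holds.

*Theorem 4:* Consider the min-sum auction without the price test, on instances with weights in $\{0,\dots,14\}$ and a unique MWM. Deciding whether it terminates is NP-hard. For infinitely many $n$, there are such instances on which it terminates, but only after $\exp(\Omega(\sqrt{n\log n}))$ rounds.

*Proof:* Take $g=1$ and add 14 to all weights. By Lemma 2, the highest bidders of round $t$ form a matching exactly when $(t-2)\bmod L\notin F$ for every ring. So a ring with at most $3L$ indices can forbid any chosen set of residues modulo $L$.

For the second claim, use one ring for each odd prime $L\le N$, forbidding all nonzero residues. Then $n=O(N^2/\log N)$. The first permitted round is the product of these primes, which is $e^{\Omega(N)}$.

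For the first claim, use the encoding of Stockmeyer and Meyer [13]. Given a 3-CNF formula, assign the first odd primes to its variables. Let $t$ set a variable to true when its prime divides $t$. By the Chinese remainder theorem, every truth assignment arises from some $t\ge1$. For each clause, use a ring whose length is the product of its primes, forbidding the residues that falsify the clause. The instance has polynomial size, and the auction terminates exactly when the formula is satisfiable. ∎

## IV. AN ASCENDING MIN-SUM AUCTION

By Theorem 2, the record rule already repairs the min-sum auction. We now show that different starting prices make the repair simpler and give a second bound on its running time.

**Ascending Min-Sum Auction.**

1. Set $p^0_j=s_j=\max_iw_{ij}$. No object has a holder.
2. Compute bids and prices as in the min-sum auction.
3. An object passes to a highest bidder only when its price strictly rises.
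4. Stop when every object has a holder.

A buyer attaining $s_j$ has $\beta_j$ as a best object at $s$, so $p^1\ge p^0$ by (1). Monotonicity then gives $p^{t+1}\ge p^t$ for all $t$. Hence $p^t=r^t$, and step 3 is the record rule. Since $w_{ij}-s_j\in[-\Delta,0]$, all of Theorem 2 applies. Let $\tau$ be the stopping round.

### A. A BOUND WITHOUT $\epsilon$

Let $n\ge3$. Write $K^{ij}$ for the graph with $\alpha_i$ and $\beta_j$ deleted, and $W_{ij}$ for the weight of its MWM. For each $h\ne i$, take the difference between the largest and the third largest of the $n$ numbers $w_{hj}+W_{ij}$, counted with multiplicity. Let $\sigma_i$ be the least of these differences, and let $\sigma=\max_i\sigma_i$.

Note that $\sigma_i$ does not depend on row $i$ of $w$. Varying that row can therefore make $\epsilon$ arbitrarily small while $\sigma_i$ stays fixed.

The next lemma is essentially the tropical Cramer rule and its associated tree [14]. Monotone iterations that compute Cramer solutions are studied in [15]. We include a proof for completeness.

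*Lemma 3:* Fix $i$, and use the prices $\rho_j=-W_{ij}$.

(a) Every MWM of every $K^{ij}$, and every MWM of $K_{n,n}$, gives each of its buyers a best object.

(b) Each buyer $\alpha_h$, $h\ne i$, has at least two best objects. If $\sigma_i>0$, each has exactly two, and these pairs form a spanning tree on the objects.

*Proof:* (a) Let $\mu$ be an MWM of $K^{ij}$ containing the edge $(h,l)$. Let $\nu$ be an MWM of $K^{il'}$, for any $l'$. In the multigraph $\mu-(h,l)+\nu+(h,l')$, the objects $\beta_j,\beta_l$ have degree 1, and all other nodes except $\alpha_i$ have degree 2. Coloring its edges alternately splits it into perfect matchings of $K^{ij}$ and $K^{il}$. Hence

$$W_{ij}-w_{hl}+W_{il'}+w_{hl'}\le W_{ij}+W_{il},$$

which says that $\beta_l$ is best for $\alpha_h$. An MWM of $K_{n,n}$ consists of an edge $(i,j)$ maximizing $w_{ij}+W_{ij}$ and an MWM of $K^{ij}$, so the same conclusion holds for it.

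(b) If $\beta_l$ is best for $\alpha_h$, an MWM of $K^{il}$ supplies a second best object. The condition $\sigma_i>0$ excludes a third. The pairs then give $n-1$ edges on $n$ objects. If this graph were disconnected, some component would have fewer edges than objects. For $\beta_j$ outside that component, no matching of $K^{ij}$ could cover the component using only best objects. This contradicts (a). ∎

*Theorem 5:* If $n\ge3$, the MWM is unique and $\sigma>0$, then $\tau\le2n+2n\Delta/\sigma$.

*Proof:* Choose $i$ with $\sigma_i=\sigma$. Shift $\rho$ by a constant so that $\rho\ge s$, with equality at some $j_0$. Reassigning one buyer shows that $|W_{ij}-W_{ij_0}|\le\Delta$, and also $|s_j-s_{j_0}|\le\Delta$. So the deficits $d^t_j=\rho_j-p^t_j$ start at no more than $2\Delta$. They are nonincreasing in $t$, and $d^t_{j_0}\le0$.

Root the tree of Lemma 3 at $j_0$. Let $j\ne j_0$ have parent $j'$, and let $\alpha_h$ be the buyer joining them. At prices $\rho$, every object other than these two is worse for $\alpha_h$ by at least $\sigma$. Since $p^{t+1}_j\ge B_{hj}(p^t)$,

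$$d^{t+1}_j\le\max\Big\{d^t_{j'},\ \max_ld^t_l-\sigma\Big\}.$$

Suppose all deficits are at most $E$ in some round. By induction on depth, they are all at most $\max\{0,E-\sigma\}$ after $n-1$ further rounds. Therefore $p^T\ge\rho$ for $T=(n-1)\lceil2\Delta/\sigma\rceil$.

Relabel as in the proof of Theorem 2(d). By Lemma 3(a), the reduced costs $c_{jl}+\rho_l-\rho_j$ are nonnegative. Every walk of $n$ arcs contains a cycle, so its reduced cost is at least $\epsilon$. Applying $p_j^{t+1}\ge\min_{l\ne j}(c_{jl}+p^t_l)$ for $n$ rounds gives

$$p_j^{T+n}\ge\rho_j+\epsilon>s_j\qquad\text{for all }j.$$

Hence $\tau\le T+n\le2n+2n\Delta/\sigma$. ∎

### B. RANDOM WEIGHTS

A single near-tie makes $\epsilon$ small, but a small $\sigma$ requires two. We make this precise by applying the isolation argument of [16] twice.

*Theorem 6:* Let $n\ge3$, and let the weights be independent, with values in $[0,1]$ and densities at most $\phi$. Then, for all $k>0$,

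$$\Pr(\tau>2n+k)\le\Big(\frac{2n^3\phi}{k}\Big)^2,\qquad \mathbb E\,\tau\le2n+4n^3\phi.$$

The exponent 2 cannot be improved in general: for $n=4$ and uniform weights, $\Pr(\tau>k)=\Omega(k^{-2})$.

*Proof:* Almost surely, no cycle of $K_{n,n}$ has alternating weight sum zero. Then the MWM is unique. Also, every $\sigma_i$ is positive. Otherwise, by Lemma 3(b), the graph joining the buyers other than $\alpha_i$ to their best objects would have at least $2n-1$ edges on $2n-1$ nodes. It would contain a cycle, and that cycle would have alternating sum zero.

For an edge $e=(h,j)$ with $h\ne i$, let $W^e_{il}$ be $W_{il}$ computed with $e$ forbidden. This is finite because $n\geq 3$. Put

$$\theta_{i,e}=\max_{l\ne j}(w_{hl}+W^e_{il})-W^e_{ij},\qquad A_{i,e}=\{0<\theta_{i,e}-w_e\le x\}.$$

Since $\theta_{i,e}$ does not depend on $w_e$, the event $A_{i,e}$ has probability at most $\phi x$ given all the other weights.

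Suppose $0<\sigma_i\le x$. Let $\alpha_h$ attain $\sigma_i$, let $\beta_j$ be its third choice, and put $e=(h,j)$. By Lemma 3(a), this edge lies in no MWM of any $K^{il}$. Hence $W^e_{il}=W_{il}$ for all $l$, and $A_{i,e}$ occurs. It follows that $\Pr(\sigma_i\le x)\le n^2\phi x$.

Because $\sigma_h$ does not depend on row $h$, we obtain

$$\Pr(\sigma\le x)\le\sum_{h\ne1}\sum_j\Pr\big(A_{1,(h,j)}\text{ and }\sigma_h\le x\big)\le(n^2\phi x)^2.$$

Theorem 5 with $\Delta\le1$ gives the tail bound. Integrating the minimum of this bound and 1 gives the bound on the expectation.

For the lower bound, let $n=4$ and $0<\eta\le1/4$. The following event has probability $\Omega(\eta^2)$:

- $w_{ij}\ge3/4$ for $i\le3,\ j\le2$ and for $i=4,\ j\ge3$;
- all other weights are at most $1/4$;
- the three differences $w_{i1}-w_{i2}$, $i\le3$, lie within $\eta$ of each other.

Put $\omega_{ij}=w_{ij}-s_j$, so that $\omega_{43}=\omega_{44}=0$. For $i\le3$ we have $\omega_{i1},\omega_{i2}\ge-1/4$ and $\omega_{i3},\omega_{i4}\le-1/2$. Also $|\omega_{i1}-\omega_{i2}|\le\eta$, because one of these three differences is nonnegative and one is nonpositive.

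Suppose that after round $t$, prices 3 and 4 have not risen, and prices 1 and 2 have risen by at most $t\eta\le1/4$. In round $t+1$, buyer 4 bids at most $s_j$ on each object. The other buyers bid at most $s_j$ on objects 3 and 4, and at most $s_j+(t+1)\eta$ on objects 1 and 2. By induction, $\tau>1/(4\eta)$. Take $\eta=1/(4k)$. ∎

Up to a constant factor and the additive $2n$, this tail bound is the square of the bound for max-product in [6]. Each round still costs $O(n^2)$ operations.

## V. DISCUSSION AND CONCLUSION

The connection between max-product and auctions sought in [1] requires no change to the messages. Rising prices, a growing matching and exact complementary slackness all hold for the running maxima. The min-sum auction discards these maxima, and as a result it can cycle forever on an open set of weights. When the MWM is unique, keeping one record and one name at each object makes it terminate.

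Parts (a)–(c) of Theorem 2 use only the upper bound in (2). They therefore also hold when the prices seen by buyers are delayed or averaged over past rounds. Theorems 5 and 6, on the other hand, concern only the ascending min-sum auction, and we do not claim those bounds for SMS. Two questions remain open here: the least $n$ for which the conjecture of [1] fails under every tie-breaking rule, and the probability of failure for uniform weights as $n$ grows.
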